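# WORST-CASE PROBABILITIES OF RARE EVENTS UNDER GIVEN MARGINALS AND CORRELATIONS: A CHARACTERIZATION OF NORMAL VARIANCE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent-variable credit models are calibrated to marginals and correlations, and one would like to know the largest probability of a rare event over all joint distributions that share these data. The part of any such distribution lying on the event obeys two obvious restrictions: its marginals and its second moments are dominated by the prescribed ones. We determine when nothing else matters. Suppose that the obligors share a standardized marginal $F$, and that the correlation matrix is feasible with an idiosyncratic share $\lambda>0$. We prove that the two restrictions give the worst-case probability of all rare events, with a relative error that for each $\lambda$ vanishes uniformly in the number of obligors, if and only if $F$ is a normal variance mixture. For normal $F$, the largest relative error at probability level $\alpha$ is $\alpha^{\min\{1,\lambda/(1-\lambda)\}+o(1)}$. As an application, we find the decay exponent of the worst-case loss probability in large one-factor portfolios with normal marginals.

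## 1 INTRODUCTION

Credit models with the same marginals and asset correlations can assign very different probabilities to a large loss (Frey, McNeil, and Nyfeler 2001). Ghosh and Juneja (2006) therefore proposed to compute the largest such probability over all joint distributions that match the data. Their linear programs, built on the chessboard distributions of Ghosh and Henderson (2002), converge to this value but have $n^d$ variables for $d$ obligors. Nearly all of these variables describe states in which the large loss does not occur. They serve only to certify that the bad states can be completed to a distribution with the right marginals and correlations.

Completion is easy when only one kind of information is given. With marginals alone, any coupling of the leftover marginals will do; see Kellerer (1984) for the general theory. With moments alone, a positive semidefinite remainder suffices, which underlies the Chebyshev bounds of Marshall and Olkin (1960) and Vandenberghe, Boyd, and Comanor (2007).

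Less is known when both kinds are given. Franke and Stolz (2009) derive a dual problem for two risks. Bernard, Rüschendorf, and Vanduffel (2017) combine marginals with one constraint on the variance of the total loss. Fontana, Luciano, and Semeraro (2021) treat exchangeable default indicators. The work closest to ours is that of De Vecchi, Nendel, and Vanduffel (2026). They show that dependence constraints imposed up to a tolerance leave the marginal-only worst case unchanged far enough in the tail.

We impose the whole correlation matrix exactly, and ask for statements that hold in all dimensions at once. In this setting the correlations continue to matter however rare the event is.

### 1.1 Formal Definition

Let $F$ be a distribution with mean 0 and variance 1. Let $\mathcal F(\Sigma)$ be the set of laws on $\mathbb R^d$ with all marginals equal to $F$ and covariance matrix $\Sigma$. Obligors may differ in location and scale, since these can be absorbed into the event of interest. For a Borel set $A$, the *worst-case probability* is

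$$R(A)=\sup_{\mu\in\mathcal F(\Sigma)}\mu(A).$$

A *scenario* is a nonnegative measure $\nu$ on $\mathbb R^d$, with marginals $\nu_i$, such that

$$\nu_i\le F\quad(i=1,\dots,d),\qquad \int xx^{\mathsf T}\,d\nu\preceq\Sigma. \tag{1}$$

The first inequality is between measures, and the second is in the positive semidefinite order. Let $\bar R(A)$ be the supremum of $\nu(A)$ over scenarios. Then $R(A)\le\bar R(A)$. The restriction of a scenario to $A$ is again a scenario, so $\bar R(A)$ involves no state outside $A$.

Call $\Sigma$ *feasible* if $\mathcal F(\Sigma)\neq\emptyset$. Mixing laws shows that feasible matrices form a convex set. For $\lambda\in(0,1)$, call $\Sigma$ *$\lambda$-feasible* if $\Sigma=(1-\lambda)\Sigma_0+\lambda I$ with $\Sigma_0$ feasible. We study the gap

$$\varepsilon_\lambda(\alpha)=\sup\left\{1-\frac{R(A)}{\bar R(A)}\right\},$$

where the supremum is over all $d$, all $\lambda$-feasible $\Sigma$, and all $A$ with $0<\bar R(A)\le\alpha$.

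Throughout, $N$ is a standard normal variable. We call $F$ a *normal variance mixture* if it is the law of $WN$ for some $W\ge0$ independent of $N$. The normal and finite-variance $t$ distributions are examples. For such $F$ every correlation matrix is feasible, so $\lambda$-feasibility just means $\Sigma\succeq\lambda I$.

### 1.2 Contributions

Theorem 3.1 shows that $\varepsilon_\lambda(\alpha)\to0$ as $\alpha\to0$ for every $\lambda$ if and only if $F$ is a normal variance mixture. For these marginals, any sufficiently rare scenario can be completed to an exactly calibrated model after giving up a small fraction of its mass. For every other finite-variance marginal the gap persists when $\lambda$ is small.

Schoenberg (1938) characterized the same class as the marginals of spherical laws in every dimension. That result does not give the necessity part here, because we test only matrices that are already feasible with room to spare.

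Theorem 4.1 gives the exact order of the gap, on the logarithmic scale, for normal marginals. Section 5 applies these results to default losses. It exhibits a phase transition in the worst-case decay exponent of one-factor portfolios, and compares that exponent with the normal copula's.

The results are asymptotic in $\alpha$, and we do not optimize constants. We do not claim that $\bar R(A)$ is easy to compute for every $A$. The events used to prove necessity are quadratic, and we do not claim that default events would suffice there.

## 2 COMPLETING A SCENARIO

Write $\le_{cx}$ for the convex order. For $X\sim F$ put $C(t)=\mathbb E(X-t)_+$, and let

$$\omega(\alpha)=\sup\left\{\int x^2\,dG:\ 0\le G\le F,\ G(\mathbb R)\le\alpha\right\}.$$

Then $\alpha\le\omega(\alpha)\to0$ as $\alpha\to0$. For normal $F$, $\omega(\alpha)=O(\alpha\log(1/\alpha))$. We abbreviate $\omega=\omega(\alpha)$ and $\eta=\sqrt{\alpha\omega}$.

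We use the theorem of Strassen (1965): if $Y\le_{cx}H$, then $Y$ can be coupled with some $X\sim H$ so that $\mathbb E[X\mid Y]=Y$.

**Lemma 2.1** *Let $Y$ be a random vector with $Y_i\le_{cx}H_i$, where each $H_i$ has finite variance. There is a vector $X$ with marginals $H_i$ such that the coordinates of $X-Y$ are centered, uncorrelated with each other, and uncorrelated with $Y$. In particular, $\mathbb EX_iX_j=\mathbb EY_iY_j$ for $i\ne j$.*

**Proof:** Given $Y$, apply the Strassen kernels independently to the coordinates. □

Conditional independence plays the same role here as it does inside the cells of a chessboard distribution. One consequence is that a matrix with unit diagonal is feasible whenever its other entries are the covariances of a vector with $Y_i\le_{cx}F$.

**Lemma 2.2** *Let $F$ be symmetric, $\Sigma\succeq\lambda I$ a correlation matrix, and $0<2\alpha\le\epsilon<1$. For each scenario $\nu$ of mass at most $\alpha$ there is a matrix $M$ with*

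$$0\preceq M\preceq\Sigma-\tfrac12\epsilon\lambda I,\qquad M_{ii}\le2\omega,$$

*that has the following property. Suppose that $V$ is a symmetric random vector whose covariance agrees with $\Sigma-M$ off the diagonal, and that for all $i$ and $t\ge0$,*

$$\mathbb E\left(\frac{V_i}{\sqrt{1-\alpha}}+2\eta-t\right)_+\le\max\{\epsilon C(t),\ C(t)-\eta\}. \tag{2}$$

*Then some $\mu\in\mathcal F(\Sigma)$ satisfies $\mu\ge(1-\epsilon)\nu$.*

**Proof:** Let $\nu'=(1-\epsilon)\nu$ have mass $a$, and set

$$b=\int x\,d\nu',\qquad M=\int xx^{\mathsf T}d\nu'+\frac{bb^{\mathsf T}}{1-a}.$$

By Cauchy–Schwarz, $|b_i|\le\eta$ and $M\preceq(1-a)^{-1}\int xx^{\mathsf T}d\nu'\preceq(1-\epsilon/2)\Sigma$. This gives the bounds on $M$.

Put $Y=V/\sqrt{1-a}-b/(1-a)$ and $H_i=(F-\nu_i')/(1-a)$. Then $Y_i$ and $H_i$ have the same mean. For either sign, the left side of (2) is at least $\mathbb E(\pm Y_i-t)_+$. The right side is at most $\int(\pm x-t)_+\,dH_i$, because $F-\nu_i'\ge\epsilon F$ and $\int|x|\,d\nu_i'\le\eta$. Hence $Y_i\le_{cx}H_i$.

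Take $X$ from Lemma 2.1 and set $\mu=\nu'+(1-a)\,\mathrm{Law}(X)$. Its marginals are $F$, and its off-diagonal second moments are $M_{ij}+\mathrm{Cov}(V_i,V_j)=\Sigma_{ij}$. □

### 2.1 Portfolios of Homogeneous Groups

Our examples use the following construction. On $\mathbb R^n$ write $\langle g,g'\rangle_n=g\cdot g'/n$, with norm $\|\cdot\|_n$, and keep $|\cdot|$ for the Euclidean norm. Take a finite set of *types* $\mathcal T\subset\mathbb R^n$, a number $0<r\le1$, and a matrix $\Gamma\succeq0$ indexed by $\mathcal T$. Assume that $r^2\|g\|_n^2+\Gamma_{gg}\le1-\lambda$ for all $g\in\mathcal T$.

There are $m$ obligors $(g,1),\dots,(g,m)$ of each type $g$. Distinct obligors have correlation

$$\Sigma_{(g,j),(g',j')}=r^2\langle g,g'\rangle_n+\Gamma_{gg'}. \tag{3}$$

Thus $\Sigma$ is the sum of the two positive semidefinite matrices in (3) and a diagonal matrix $D$ with $\lambda I\preceq D\preceq I$. Write $\bar x_g$ for the average of $x$ over type $g$, and $\hat z$ for a type nearest to $z\in\mathbb R^n$.

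**Lemma 2.3** *Let $X\sim\mu\in\mathcal F(\Sigma)$. On an enlarged probability space,*

$$X_{(g,j)}=g\cdot\zeta+\xi_g+\chi_{(g,j)},$$

*where $\zeta,\xi,\chi$ are centered and mutually uncorrelated, with covariances $r^2I/n$, $\Gamma$ and $D$. If $z$ is a random vector independent of all these, then $\bar X_{\hat z}\le_{cx}F$ and*

$$\|\bar X_{\hat z}-z\cdot\zeta-\xi_{\hat z}\|_{L^2}\le m^{-1/2}+\left(\mathbb E\|z-\hat z\|_n^2\right)^{1/2}. \tag{4}$$

**Proof:** Write $\Sigma=BB^{\mathsf T}$, with one block of columns for each of the three summands. Let $B^+$ be the pseudoinverse and $Z$ an independent standard normal vector. Then $B^+X+(I-B^+B)Z$ has identity covariance, and $B$ maps it to $X$ almost surely. This gives the decomposition. The convex order follows from Jensen's inequality. For (4), use $\mathbb E\bar\chi_g^2\le1/m$ and $\mathbb E(x\cdot\zeta)^2\le\|x\|_n^2$. □

## 3 A CHARACTERIZATION OF THE MARGINALS

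**Theorem 3.1** *For a distribution $F$ with mean 0 and variance 1, the following are equivalent.*

*(a) $F$ is a normal variance mixture.*

*(b) For all $\lambda,\epsilon\in(0,1)$ there is $\alpha>0$ with the following property. For every $d$, every $\lambda$-feasible $\Sigma$ and every scenario $\nu$ of mass at most $\alpha$, some $\mu\in\mathcal F(\Sigma)$ satisfies $\mu\ge(1-\epsilon)\nu$.*

*(c) For every $\lambda\in(0,1)$, $\varepsilon_\lambda(\alpha)\to0$ as $\alpha\to0$.*

*If these fail, then for all sufficiently small $\lambda$ we have $\varepsilon_\lambda(\alpha)>\lambda/2$ for every $\alpha>0$.*

Uniformity in $d$ is the substance of the theorem. Once $d\,\omega(\alpha)\le\lambda$, the second condition in (1) follows from the first by taking traces.

Restricting scenarios to $A$ shows that (b) implies (c). We prove the other two implications in turn.

### 3.1 Sufficiency

**Proof that (a) implies (b):** Let $\gamma=\epsilon\lambda/2$. Choose $w_0>0$ with $\mathbb P(W\ge w_0)>0$ and $\kappa^2:=\mathbb E(W\wedge w_0)^2>1-\gamma$. Fix $r$ with $\sqrt{1-\gamma}/\kappa<r<1$. With $M$ from Lemma 2.2, put

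$$V=\kappa^{-1}(W\wedge w_0)\,G,$$

where $G$ is centered normal with covariance $\Sigma-M-\gamma I$ and is independent of $W$. For small $\alpha$, the left side of (2) is at most

$$\mathbb E\big(r(W\wedge w_0)N+2\eta-t\big)_+ .$$

Since $r<1$, there is $T>0$, independent of $\alpha$, $d$ and $\Sigma$, such that for $t\ge T$ this is at most

$$\mathbb E(rw_0N+1-t)_+\le\epsilon\,\mathbb P(W\ge w_0)\,\mathbb E(w_0N-t)_+\le\epsilon C(t).$$

For $0\le t\le T$ it is at most $rC(t)+2\eta$. This is at most $C(t)-\eta$ once $3\eta\le(1-r)C(T)$. So (2) holds. □

### 3.2 Necessity

We build a scenario that uses up nearly all the variance in a subspace of the factors $\zeta$. In any completion, $\zeta$ must then usually be almost orthogonal to that subspace. A special family of obligors turns any large coordinate of such a $\zeta$ into a tail too heavy for $F$. Hence all coordinates are small, and the central limit theorem applies. The last step follows the principle that random projections are approximately normal mixtures (Diaconis and Freedman 1984).

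**Proposition 3.2** *Suppose that $0<\alpha\le\lambda<1/20$ and $\varepsilon_\lambda(2\alpha)\le\lambda/2$. Then there are $n$ and a random $\zeta\in\mathbb R^n$ such that*

$$\mathbb E|\zeta|^2\le1,\qquad\mathbb P\big(\max_l|\zeta_l|>2\lambda^{1/4}\big)\le9\sqrt\lambda .$$

*Moreover, if $f$ has i.i.d. coordinates with law $F$ and is independent of $\zeta$, then $f\cdot\zeta$ is within $L^2$ distance $\sqrt{3\lambda}$ of a variable with law $F$.*

**Proof:** Keep $\alpha$ and $\lambda$ fixed, and put $r^2=1-2\lambda$. Let $\beta=2^{-k}$. All $o(\cdot)$ terms refer to $\beta\to0$. For each $\beta$ we choose a height $h$, then the dimension $n$, and then the types.

Let $X_0\sim F$ and $\gamma=\mathbb E|X_0|/2$. Every centered variable $Y$ with $|Y|\le\gamma$ satisfies $Y\le_{cx}F$, because $\mathbb E|Y-t|\le\max\{\gamma,|t|\}\le\mathbb E|X_0-t|$.

*Step 1: the types.* Choose $h\ge1$ so large that

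$$\psi(x)=\big(|x|-\lambda^{1/4}h/2\big)_+\quad\text{satisfies}\quad\|\psi(X_0)\|_{L^2}\le\beta^2. \tag{5}$$

Let $w\in\mathbb R^n$ have i.i.d. coordinates equal to $h$ or $-h$ with probability $\beta^2/(2h^2)$ each, and to 0 otherwise.

For each prime $q\equiv1\pmod 4$ there is a symmetric matrix $C_q$ of order $q+1$ with zero diagonal, other entries $\pm1$, and $C_q^2=qI$ (Paley 1933). Put

$$P=\left(\frac{I+C_q/\sqrt q}{2}\right)^{\otimes k},\qquad H=\frac P\beta-I,\qquad n=(q+1)^k.$$

Then $P$ is an orthogonal projection with diagonal entries $\beta$, and its other entries tend to 0 as $q\to\infty$. The matrix $H$ has zero diagonal, and $H^2$ has diagonal entries $1/\beta-1$. As $q\to\infty$,

$$\|Pf\|_n^2\to\beta,\qquad\|Hw\|_n^2\to\beta(1-\beta)\qquad\text{in probability}. \tag{6}$$

Indeed, the diagonal parts of these quadratic forms obey the law of large numbers, and the off-diagonal parts have variance $O(1/n)$.

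Let $\mathcal K$ be the compact set of $g\in\mathbb R^n$ whose coordinates have empirical law $\le_{cx}F$ and which satisfy $\|Pg\|_n^2\le2\beta$. It contains 0 and lies in the unit ball of $\|\cdot\|_n$. We show that $f$ and $Hw$ are close to $\mathcal K$.

For $f$, take the averages of $F^{-1}$ over $n$ equal subintervals of $(0,1)$, and arrange them in the same order as the coordinates of $f$. Call the result $f'$. Its empirical law is $\le_{cx}F$. Also $\|f-f'\|_n\to0$ in probability, since empirical laws converge in quadratic Wasserstein distance. By (6), $f'\in\mathcal K$ with probability tending to one. The variables $\|f\|_n^2$ are uniformly integrable, so $\mathbb E\,\mathrm{dist}(f,\mathcal K)^2\to0$ as $q\to\infty$.

For $Hw$, clip its coordinates at $\pm\gamma/2$ and then subtract their average. The result is centered, is bounded by $\gamma$, and has norm at most $\|Hw\|_n$. By (6), it lies in $\mathcal K$ with probability tending to one. Its distance from $Hw$ is at most the clipping error plus the absolute value of the average of $Hw$. That average has second moment at most $1/n$.

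Each coordinate of $Hw$ is a sum of independent terms that are uniformly small as $q\to\infty$. It therefore converges to a normal variable of variance $\beta(1-\beta)$, uniformly in the coordinate and with bounded fourth moments. Since $\|Hw\|_n\le h/\beta$, we obtain

$$\limsup_{q\to\infty}\mathbb E\,\mathrm{dist}(Hw,\mathcal K)^2\le\mathbb E\big(\sqrt\beta|N|-\gamma/2\big)_+^2=o(\beta^2).$$

We can thus choose $n\ge\beta^{-2}$, $m\ge\beta^{-4}$ and a finite $\mathcal T\subset\mathcal K$ with

$$\mathbb E\|f-\hat f\|_n^2+\mathbb E\|Hw-\widehat{Hw}\|_n^2=o(\beta^2). \tag{7}$$

*Step 2: the matrix and the scenario.* Let $Z$ be standard normal in $\mathbb R^n$. Put $\zeta^*=PZ/\sqrt{n\alpha}$ and $G_g=g\cdot\zeta^*$ for $g\in\mathcal T$. With $\Lambda_{gg'}=\langle g,g'\rangle_n$, we have $\alpha\,\mathrm{Cov}(G)\preceq\Lambda$ and $\mathrm{Var}(G_g)\le2\beta/\alpha$. Let $\tilde G$ be $G$ clipped at $\pm\gamma$. Then

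$$\mathbb E(\tilde G_g-G_g)^2\le\delta^2:=\mathbb E\big(\sqrt{2\beta/\alpha}\,|N|-\gamma\big)_+^2=o(\beta^2).$$

We dominate the clipping error by a bounded vector, using the inequality behind the $\pi/2$ theorem of Rietz (1974) and Nesterov (1998). Adding a diagonal matrix gives $\mathrm{Cov}(\tilde G-G)\preceq\delta^2\Theta$ for a correlation matrix $\Theta$. Let $\sigma$ be the vector of signs of a centered normal vector with covariance $\Theta$. Its covariance is $\frac2\pi\arcsin[\Theta]$, taken entrywise, which is $\succeq\frac2\pi\Theta$ by the Schur product theorem. Hence

$$\mathrm{Cov}(\tilde G-G)\preceq\Gamma:=2\delta^2\,\mathrm{Cov}(\sigma).$$

Define $\Sigma$ by (3). Then $\Sigma=r^2\Sigma_1+\lambda\Sigma_2+\lambda I$, where $\Sigma_1$ and $\Sigma_2$ have unit diagonal. Their other entries are the covariances of two vectors:

- $Y_{(g,j)}=g_l$, where the index $l$ is uniform on $\{1,\dots,n\}$;
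- $Y_{(g,j)}=\sqrt{2/\lambda}\,\delta\sigma_g$, which is bounded by $\gamma$ for small $\beta$.

Both matrices are feasible by Lemma 2.1. So $\Sigma$ is $\lambda$-feasible.

Let $c^2=r^2/(1+\lambda)$, so that $c^2>1-3\lambda$. Apply Lemma 2.1 to $Y_{(g,j)}=c\tilde G_g$, obtaining $X^*$ with marginals $F$. Put $\nu=\alpha\,\mathrm{Law}(X^*)$. Since $\alpha\le\lambda$,

$$\alpha c^2\mathrm{Cov}(\tilde G)\preceq\alpha c^2\big[(1+\lambda)\mathrm{Cov}(G)+(1+\lambda^{-1})\Gamma\big]\preceq r^2\Lambda+\Gamma .$$

The remaining diagonal part of $\int xx^{\mathsf T}d\nu$ is at most $\alpha I\preceq D$. Thus $\nu$ is a scenario.

*Step 3: the event.* Define a linear map by $\Xi(x)=\mathbb E_f[\bar x_{\hat f}\,f]$, where only $f$ is averaged. The coordinates of $f$ are orthonormal, so Bessel's inequality gives, for every $z\in\mathbb R^n$,

$$|\Xi(x)-z|^2\le\mathbb E_f(\bar x_{\hat f}-f\cdot z)^2. \tag{8}$$

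Let

$$A=\big\{x:\ |P\,\Xi(x)|^2\ge(1-4\lambda)\beta/\alpha\big\}.$$

We have $\|\bar X^*_g-cG_g\|_{L^2}\le\delta+m^{-1/2}$ and $\mathbb E(x\cdot\zeta^*)^2\le\|x\|_n^2/\alpha$. So (7) and (8) give $\mathbb E|\Xi(X^*)-c\zeta^*|^2=o(\beta^2)$. Also $P\zeta^*=\zeta^*$, and $\alpha|\zeta^*|^2/\beta\to1$ in probability because $P$ has rank $\beta n\to\infty$. Therefore $\nu(A)=(1-o(1))\alpha$.

Now let $X\sim\mu\in\mathcal F(\Sigma)$, with $\zeta$ from Lemma 2.3. By (4), (7) and (8),

$$\mathbb E|\Xi(X)-\zeta|^2=o(\beta^2). \tag{9}$$

Since $\mathbb E|P\zeta|^2=r^2\beta$, it follows that $\mathbb E|P\,\Xi(X)|^2\le\beta$ for small $\beta$. By (1), the same bound holds for the integral of this quadratic form against any scenario. Markov's inequality gives $\bar R(A)\le2\alpha$.

The hypothesis now yields $R(A)\ge(1-\lambda/2)\nu(A)$. So we can fix $\mu$ with $\mu(A)\ge(1-\lambda)\alpha$. For this $\mu$,

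$$\mathbb E\big[|P\,\Xi(X)|^2;\ X\notin A\big]\le\beta-(1-\lambda)(1-4\lambda)\beta\le5\lambda\beta .$$

By (9), $\mathbb E[|P\zeta|^2;X\notin A]\le6\lambda\beta$. Hence

$$\mathbb P\big(|P\zeta|^2>\sqrt\lambda\,\beta\big)\le2\alpha+6\sqrt\lambda\le8\sqrt\lambda. \tag{10}$$

*Step 4: no factor is large.* Take $w$ and $f$ independent of $(X,\zeta,\xi)$. The function $\psi$ is 1-Lipschitz and $\psi^2$ is convex. So (5), (7) and Lemma 2.3 with $z=Hw$ give

$$\mathbb E\,\psi(w\cdot H\zeta)^2=o(\beta^2). \tag{11}$$

Let $\mathcal E$ be the event that $|P\zeta|^2\le\sqrt\lambda\,\beta$ and $|\zeta_l|>2\lambda^{1/4}$ for some $l$. On $\mathcal E$,

$$|(P\zeta)_l|\le\sqrt{P_{ll}}\,|P\zeta|\le\lambda^{1/4}\beta,$$

so $|(H\zeta)_l|\ge\lambda^{1/4}$ for that $l$. Averaging out the other coordinates of $w$ by Jensen's inequality,

$$\mathbb E_w\,\psi(w\cdot H\zeta)^2\ge\mathbb E_w\,\psi\big(w_l(H\zeta)_l\big)^2\ge\frac{\beta^2}{h^2}\cdot\frac{\sqrt\lambda\,h^2}{4}\qquad\text{on }\mathcal E .$$

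Comparison with (11) gives $\mathbb P(\mathcal E)=o(1)$. Together with (10), this proves the bound on $\max_l|\zeta_l|$.

Finally, $X_{(\hat f,1)}$ has law $F$, and Lemma 2.3 gives

$$\mathbb E\big(X_{(\hat f,1)}-\hat f\cdot\zeta\big)^2=1-r^2\,\mathbb E\|\hat f\|_n^2=2\lambda+o(1).$$

By (7), replacing $\hat f\cdot\zeta$ with $f\cdot\zeta$ changes this by $o(1)$. A sufficiently small $\beta$ completes the proof. □

**End of the proof of Theorem 3.1:** Suppose that, along a sequence $\lambda\to0$, we have $\varepsilon_\lambda(\alpha)\le\lambda/2$ for some $\alpha>0$ depending on $\lambda$. This is the case under (c). Since $\varepsilon_\lambda$ is nondecreasing, Proposition 3.2 applies along the sequence.

Then $f\cdot\zeta$ converges in law to $F$, and $\max_l|\zeta_l|\to0$ in probability. Along a subsequence, $|\zeta|$ converges in law to some $W$. The characteristic function $\varphi$ of $F$ satisfies $\varphi(s)-e^{-s^2/2}=o(s^2)$ as $s\to0$. Hence

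$$\Big|\prod_l\varphi(t\zeta_l)-e^{-t^2|\zeta|^2/2}\Big|\le\sum_l\big|\varphi(t\zeta_l)-e^{-t^2\zeta_l^2/2}\big|\to0$$

in probability. Taking expectations gives $\varphi(t)=\mathbb Ee^{-t^2W^2/2}$, which is (a). The contrapositive is the last assertion of the theorem. □

## 4 THE RATE FOR NORMAL MARGINALS

**Theorem 4.1** *Let $F=\Phi$ be standard normal and $\lambda\in(0,1)$. As $\alpha\to0$,*

$$\varepsilon_\lambda(\alpha)=\alpha^{\theta+o(1)},\qquad\theta=\min\Big\{1,\ \frac\lambda{1-\lambda}\Big\}.$$

**Proof of the upper bound:** We may assume $\lambda\le1/2$, so that $1+\theta=1/(1-\lambda)$. Fix $\beta\in(0,1/4)$, and set

$$\epsilon=\alpha^{(1-2\beta)\theta},\qquad T=\sqrt{2(1-\beta)\log(1/\alpha)}.$$

It suffices to verify the condition of Lemma 2.2 for small $\alpha$. All estimates below depend only on $\lambda$ and $\beta$. Recall that $\omega$ and $\eta$ are $\alpha^{1-o(1)}$.

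*Construction.* We delete the idiosyncratic noise in the tails, and occasionally elsewhere. Let $G=U+B$, where $U$ and $B$ are independent centered normal vectors with covariances $\Sigma-\lambda I$ and $\lambda I$. With further independent uniform variables $\tau_i$ on $(0,1)$, put

$$\kappa_i=\mathbf 1\big\{\tau_i\le e^{((|U_i|+|B_i|)^2-T^2)/2}\big\},\qquad Z_i=U_i+(1-\kappa_i)B_i .$$

The signs of the $B_i$ are independent of each other and of $(U,(|B_i|)_i,\tau)$. Therefore $\mathrm{Cov}(Z)=S:=\Sigma-\delta I$, where $\delta=\mathbb E\kappa_iB_i^2$. The density of $|U_i|+|B_i|$ is at most four times the standard normal density, which gives $\delta\le\alpha^{1-\beta-o(1)}$. So for small $\alpha$ we have $M\preceq S$ and $\Sigma\preceq2S$.

Put $M_0=S^{-1/2}MS^{-1/2}$ and $K=S^{1/2}(I-\sqrt{I-M_0})S^{-1/2}$. Since $(1-\sqrt{1-x})^2\le x$ on $[0,1]$,

$$(I-K)S(I-K)^{\mathsf T}=S-M,\qquad KSK^{\mathsf T}\preceq M.$$

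Take $V=(I-K)Z$. It is symmetric and has the required off-diagonal covariances. The normal variable $\Delta_i=(KG)_i$ has variance at most $4\omega$, and consequently $\sum_jK_{ij}^2\le4\omega/\lambda$.

Condition on everything except the signs of the deleted $B_j$. The terms $\kappa_jB_j$ then have mean zero, so $(KZ)_i\le_{cx}\Delta_i$.

*The range $t\ge T+1$.* Put $t_1=(1-2\omega^{1/4})t$ and $t_2=\omega^{1/4}t$. For small $\alpha$, we have $t_1\ge T$ and $t_1+t_2\le\sqrt{1-\alpha}\,(t-2\eta)$. Whenever $Z_i>T$, we have $Z_i=U_i$. Hence the left side of (2) is at most

$$2\,\mathbb E(U_i-t_1)_++2\,\mathbb E(\Delta_i-t_2)_+\le e^{-(1+\theta-o(1))t^2/2}.$$

Since $C(t)=e^{-(1+o(1))t^2/2}$, the ratio of this bound to $C(t)$ is at most $\alpha^{(1-\beta)\theta-o(1)}\le\epsilon$.

*The range $0\le t\le T+1$.* Let $G'=(I-K)G$. Then

$$\mathrm{Var}(G_i')\le1-\delta+\delta\big(1+2\sqrt{\omega/\lambda}\big)^2\le1+\alpha,$$

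so $\mathbb E(G_i'-t)_+\le C(t)+\alpha$.

Write $G_i'=U'+kB_i$, where $k=1-K_{ii}$, $U'=U_i-\Delta'$ and $\Delta'=\Delta_i-K_{ii}B_i$. The variable $\Delta'$ is centered normal with variance at most $4\omega$, and $U'$ is independent of $(B_i,\tau_i)$. Restore the deleted noise in every coordinate other than $i$. By Jensen's inequality,

$$\begin{aligned}
\mathbb E(V_i-t)_+&\le\mathbb E\big(U'+k(1-\kappa_i)B_i-t\big)_+\\
&=\mathbb E(G_i'-t)_+-\tfrac12\,\mathbb E\big[\kappa_i\,(k|B_i|-|U'-t|)_+\big].
\end{aligned} \tag{12}$$

The equality averages over the sign of $B_i$. It uses $(x+y)_++(x-y)_+-2x_+=(y-|x|)_+$ for $y\ge0$.

Consider the three independent events

$$|U_i-(1-\lambda)t|\le1,\qquad|B_i|\ge\lambda t+4,\qquad\tau_i\le e^{(t^2-(T+1)^2)/2}.$$

Their intersection has probability at least $e^{-T^2/2-O(T)}=\alpha^{1-\beta+o(1)}$. Removing the event $|\Delta'|>1$ costs at most $2e^{-1/(8\omega)}$, which is negligible. On what remains, $\kappa_i=1$, $|U'-t|\le\lambda t+2$ and $k|B_i|\ge\lambda t+3$.

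So the term subtracted in (12) is at least $\alpha^{1-\beta+o(1)}$. The left side of (2) exceeds $\mathbb E(V_i-t)_+$ by only $O(\eta)=\alpha^{1-o(1)}$. It is therefore at most $C(t)-\eta$. This proves (2), and letting $\beta\to0$ gives the upper bound. □

**Proof of the lower bound:** Let $J$ be the all-ones matrix. We give one example for each term in the minimum.

*Exponent 1.* Take $\Sigma=I$ and $A=\{\sum_ix_i\ge d\}$. Let $\nu$ be $1/d$ times the normal law with mean $(1,\dots,1)$ and covariance $\frac12(I-J/d)$. For large $d$ this is a scenario supported on $A$. With Markov's inequality, we get $\bar R(A)=1/d$. Cantelli's inequality gives $R(A)\le1/(d+1)$. Thus $\varepsilon_\lambda(1/d)\ge1/(d+1)$, and monotonicity covers the other values of $\alpha$.

*Exponent $\lambda/(1-\lambda)$.* Let $p\to0$, $v=\Phi^{-1}(p)$ and $\rho=\mathbb E[N^2;N\le v]$. In Section 2.1 take $\Gamma=\rho J$ and $r^2=1-\lambda-\rho$. Let $f$ be standard normal in $\mathbb R^n$. Since $\|f\|_n\to1$ in $L^2$, we can choose $n$, $m$ and types in the unit ball so that the right side of (4), with $z=f$, is at most $p^{2/(1-\lambda)}$.

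Let $A=\{x_i\le v\text{ for all }i\}$. The law of $(N,\dots,N)$, restricted to $A$, is a scenario. Hence $\bar R(A)=p$. Since $A$ is closed and $\mathcal F(\Sigma)$ is weakly compact, some $X\sim\mu$ attains $R(A)$.

In Lemma 2.3 all the $\xi_g$ equal a single variable $\xi$ of variance $\rho\to0$. So $f\cdot\zeta$ is within $o(1)$ in $L^2$ of $\bar X_{\hat f}\le_{cx}\Phi$. Its square is therefore uniformly integrable along any sequence $p\to0$, and so is its conditional expectation $|\zeta|^2$.

Fix $\sigma^2\in((1-\lambda)/2,\,1-\lambda)$. Since $\mathbb E|\zeta|^2\to1-\lambda$, the event

$$\mathcal E=\{|\zeta|\ge\sigma,\ |\xi|\le1,\ X\notin A\}$$

has probability at least some $c>0$ for all small $p$. Given $(X,\zeta,\xi)$, the variable $f\cdot\zeta$ is centered normal with variance $|\zeta|^2$. By Jensen's inequality and (4),

$$\begin{aligned}
\max_i\mathbb E[(v-X_i)_+;X\notin A]&\ge\mathbb E[(v-\bar X_{\hat f})_+;\mathcal E]\\
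&\ge c\,\mathbb E(v-1-\sigma N)_+-p^{2/(1-\lambda)}=p^{1/\sigma^2+o(1)}.
\end{aligned}$$

Each event $\{X_i\le v,\ X\notin A\}$ has probability $\pi:=p-R(A)$. So the left side is at most $\sqrt{\pi\,\omega(\pi)}=\pi^{1-o(1)}$. It follows that $\varepsilon_\lambda(p)\ge\pi/p\ge p^{1/\sigma^2-1+o(1)}$. Now let $\sigma^2\uparrow1-\lambda$. □

## 5 HANDLING LARGE CREDIT PORTFOLIOS

Obligor $i$ defaults when $x_i\le v_i$, which has probability $p_i=F(v_i)$, and then causes a loss $e_i>0$. Put $L(x)=\sum_ie_i\mathbf 1\{x_i\le v_i\}$. The quantity studied by Ghosh and Juneja (2006) is $R(u)=R(\{L>u\})$.

Let $Q(s)=\int_0^sF^{-1}$, a convex function. Let $\Pi(u)$ be the value of the following convex program in the $2d+1$ variables $(a,y,b)$:

$$\begin{aligned}
\max\quad&a\\
\text{s.t.}\quad&\textstyle\sum_ie_iy_i\ge ua,\qquad b^{\mathsf T}\Sigma^{-1}b\le a,\\
&0\le y_i\le p_i,\qquad0\le a-y_i\le1-p_i,\\
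&b_i\ge Q(y_i)+Q(p_i+a-y_i)-Q(p_i),\\
&b_i\le Q(p_i)-Q(p_i-y_i)-Q(1-a+y_i).
\end{aligned} \tag{13}$$

The last three lines say exactly that some measure $\nu_i\le F$ has mass $a$, mass $y_i$ on $(-\infty,v_i]$, and first moment $b_i$. The two extremes of $b_i$ come from placing the mass as low, or as high, as possible on each side of $v_i$.

**Corollary 5.1** *Let $F$ be a normal variance mixture, $\Sigma\succeq\lambda I$, and $\alpha=\Pi(u)>0$. Then*

$$\frac{1-\varepsilon_\lambda(\alpha)}{1+2\omega(\alpha)/\lambda}\ \Pi\big(u+\max_ie_i\big)\le R(u)\le\Pi(u).$$

*The factor on the left tends to 1 as $\alpha\to0$, uniformly over portfolios.*

**Proof:** By Cauchy–Schwarz, every scenario supported on $\{L>u\}$ gives a feasible point of (13). Hence $\bar R(\{L>u\})\le\alpha$.

Conversely, take a feasible point with $a>0$ for the threshold $u+\max_ie_i$, and put $q=y/a$. We round $q$ by dependent rounding (Deville and Tillé 1998, Srinivasan 2001). While two coordinates $i,j$ are fractional, make a mean-zero random move in the direction $(1/e_i,-1/e_j)$ that makes one of them 0 or 1. Round any last fractional coordinate at random, preserving its mean.

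The resulting vector $B\in\{0,1\}^d$ has mean $q$, and $\sum_ie_iB_i>u$. No move increases the mean of a product of two distinct coordinates. Thus $\mathrm{Cov}(B)=D_0-E$, with $D_0$ diagonal and $E$ entrywise nonnegative. Applying positive semidefiniteness to the vector $(|z_i|)_i$ gives $|z^{\mathsf T}Ez|\le z^{\mathsf T}D_0z$. So $\mathrm{Cov}(B)\preceq2D_0$.

Given $B$, draw the $X_i$ independently from $\nu_i$, conditioned on default when $B_i=1$ and on survival otherwise. Then $L(X)>u$ and $\mathrm{Cov}(X)\preceq2\,\mathrm{diag}(\mathrm{Var}\,X_i)$. The measure $\nu=a\,\mathrm{Law}(X)$ has marginals $\nu_i$, and

$$\int xx^{\mathsf T}d\nu\preceq bb^{\mathsf T}/a+2\omega(\alpha)I\preceq\big(1+2\omega(\alpha)/\lambda\big)\Sigma.$$

Dividing $\nu$ by this last factor gives a scenario. The definition of $\varepsilon_\lambda$ and Theorem 3.1 finish the proof. □

Now consider normal marginals, unit losses, and a common default probability $p$. Suppose there are finitely many groups, with limiting proportions $\pi_k>0$ and fixed loadings $\ell_k\in(0,1)$. Distinct obligors in groups $k$ and $k'$ have correlation $\ell_k\ell_{k'}$. Put $\ell_*=\max_k\ell_k$ and

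$$\Psi(s)=\sum_k\pi_k\min\Big\{1,\ \frac{1+\ell_k/\ell_*}{1+s}\Big\}.$$

**Corollary 5.2** *Fix $x\in(0,1)$, and let $s_x=\max\{s\in(0,1]:\Psi(s)\ge x\}$. If $p\to0$ and $\log d/\log(1/p)\to\infty$, then*

$$R(xd)=p^{1/s_x^2+o(1)}.$$

**Proof:** Always $\Pi(xd)\le p/x$. Fix $s\in(0,1)$, and put $a=p^{1/s^2}$ and $T=\sqrt{2\log(1/a)}$. The default threshold is then $-(s+o(1))T$. The feasible set of (13) is convex and contains the origin, so it suffices to decide whether this value of $a$ is feasible. Write $q_i=y_i/a$ and $m_i=b_i/(aT)$, and let $\ell\in\mathbb R^d$ list the obligors' loadings.

*Upper bound.* Suppose that $a$ is feasible for the threshold $xd$. Since $C(T)\le a$, the marginal constraints give

$$-1-o(1)\le m_i\le1-(1+s)q_i+o(1).$$

We have $\Sigma=\ell\ell^{\mathsf T}+D$ with $D$ diagonal and $0\preceq D\preceq I$. The quadratic constraint therefore gives $m=-z\ell+m'$ for some real $z$, with $|m'|^2\le1/(aT^2)=o(d)$.

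Average over each group. The lower inequality gives $z\le(1+o(1))/\ell_*$. The upper one then bounds the average of $q_i$ in group $k$ by $(1+\ell_k/\ell_*)/(1+s)+o(1)$. Hence $x\le\Psi(s)+o(1)$. For $s>s_x$ this fails, so eventually $\Pi(xd)<a$.

*Lower bound.* Let $s<s_x$. Then $\Psi(s)>x$, because $\Psi$ is strictly decreasing wherever it is below 1. Choose $z\in(0,1/\ell_*)$ so that the numbers $q_k=\min\{1,(1+z\ell_k)/(1+s)\}$ satisfy $\sum_k\pi_kq_k>x$. They also satisfy

$$-q_k-(1-q_k)s<-z\ell_k\le1-(1+s)q_k .$$

Decrease each $q_k$ slightly, so that all these inequalities are strict. Take $y_i=aq_k$ in group $k$, and $b=-zaT\ell$.

Since $a=o(p)$, the two bounds on $b_i$ in (13), divided by $aT$, converge to the outer expressions above. Also $b^{\mathsf T}\Sigma^{-1}b\le z^2a^2T^2\le a$. So eventually $\Pi(xd+1)\ge a$.

Apply Corollary 5.1 with $\lambda=1-\ell_*^2$, and let $s\to s_x$. □

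The worst-case exponent depends only on the ratios of the loadings. It equals 1, as if no correlations were known, up to the critical loss fraction

$$x_c=\frac12\Big(1+\frac{\sum_k\pi_k\ell_k}{\ell_*}\Big),$$

and it exceeds 1 beyond that fraction. For example, two equal groups with loadings $1/2$ and $1/4$ have $x_c=7/8$. At $x=0.95$ their worst-case probability is $p^{9/4+o(1)}$. In the large-portfolio limit of the normal copula (Vasicek 2002), the same loss requires the common factor to reach about four times the default threshold, and has probability $p^{16+o(1)}$.

## 6 OTHER CREDIT RISK MEASURES

Theorem 3.1(b) is an inequality between measures, so it is not tied to indicator functions. Let $F$ be a normal variance mixture and $\Sigma\succeq\lambda I$. Let $\phi\ge0$ be measurable and vanish outside an event $A$ with $\bar R(A)\le\alpha$, where $\alpha$ is the level in Theorem 3.1(b). Restricting scenarios to $A$ gives

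$$(1-\epsilon)\sup_\nu\int\phi\,d\nu\le\sup_{\mu\in\mathcal F(\Sigma)}\int\phi\,d\mu\le\sup_\nu\int\phi\,d\nu .$$

This covers the expected excess loss, for which $\phi=(L-u)_+$. It also covers tranche losses and losses with contagion, whose payoffs need not be additive over obligors. For each of them, the worst case in the far tail is determined by the two conditions (1), uniformly in the size of the portfolio.
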